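# A Short Convergence Proof for a Recurrent Neural Network for Linear Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang's recurrent neural network for linear programming combines a quadratic penalty with an exponentially decaying threshold. The main theorem on this network asserts that the activation state converges from every initial state in a hypercube. This paper gives a short and complete proof for arbitrary problem data and positive parameters. One differential inequality is applied at the point of least constraint violation in the closure of a tail of the trajectory. This choice removes the preliminary stage of the standard arguments, in which an energy is shown to decrease or a cluster point is shown to be a minimizer. For a feasible program and finite initial net inputs, the steady state is also shown to be feasible and to solve an entropy-regularized program. An example shows that it need not be exactly optimal.**

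## I. Introduction

An analog network solves a linear program by relaxing to a steady state, from which the answer is read. The first thing to establish about such a network is therefore that its state has a limit. The question is delicate when the constraints have many solutions, because a state may approach a continuum of equilibria without approaching any one of them.

Tank and Hopfield [1] and Kennedy and Chua [2] introduce penalty circuits for linear and nonlinear programming. Wang [3] proposes a network with constant weights and a decaying threshold, and states that every trajectory converges [3, Theorem 1] to a feasible point [3, Theorem 2]. The argument for the first statement shows that a nonnegative, time-varying energy function decreases. This yields a limit for the energy, but a further argument is needed to obtain a limit for the state.

Such arguments are available for related systems, since the network is a forced mirror flow. Alvarez, Bolte, and Brahic [4, Sec. 4.3] treat autonomous flows in the work closest to ours. They first show that the objective decreases, so that a cluster point lies below the whole trajectory. They then show that the Bregman distance [5] to this point decreases. Kiwiel and Murty [6] and Goudou and Munier [7] use the same idea in Euclidean geometry, and Attouch and Teboulle [8] use it for Lotka–Volterra systems. A second standard argument, common in discrete time (e.g., [9, App. C.1]), first shows that a cluster point is a minimizer and then applies a Bregman estimate at that point. Chen, Fan, and So [10] dispense with convexity by means of o-minimal geometry. To our knowledge, the simplest available proofs of Wang's theorem are adaptations of the first two arguments. Each has two stages, and the first stage serves to find a suitable reference point for the second.

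The purpose of this paper is to prove the theorem without the first stage. The distance function and the formula for its derivative are classical [4], [5]. The contribution is the choice of reference point, which we have not seen elsewhere. We first recall the program and the network, then prove convergence and identify the steady state, and finally solve an example in closed form. No result from the literature is used in the proofs.

## II. Problem Statement

Let $A\in\boldsymbol{R}^{m\times n}$, $b\in\boldsymbol{R}^m$, $c\in\boldsymbol{R}^n$, and $v_{\max}>0$. The linear program of [3] is

$$\text{minimize}\quad c^Tv, \tag{1}$$

$$\text{subject to}\quad Av=b, \tag{2}$$

$$v\in V=[0,v_{\max}]^n. \tag{3}$$

We write $\hat V$ for the feasible region and, when it is nonempty, $v^*$ for an optimal solution. No rank condition is imposed on $A$. The symbol $\|\cdot\|$ denotes the Euclidean norm.

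## III. Network Configuration

With positive parameters $\alpha$, $\beta$, $\eta$, and $\xi$, the net inputs $u(t)$ and the activation states $v(t)$ obey

$$\dot u(t)=w(t),\qquad w(t)=-\alpha A^T[Av(t)-b]-\beta\exp(-\eta t)c, \tag{4}$$

$$v_i(t)=\frac{v_{\max}}{1+\exp[-\xi u_i(t)]},\qquad i=1,2,\ldots,n. \tag{5}$$

Differentiating (5) gives

$$\dot v_i(t)=\gamma(v_i(t))\,w_i(t),\qquad \gamma(x)=\xi x\left(1-\frac{x}{v_{\max}}\right), \tag{6}$$

and $0<\gamma(x)\le \xi v_{\max}/4$ for $0<x<v_{\max}$.

A finite $u(0)$ places $v(0)$ in the interior of $V$, whereas the theorem in [3] is stated for all of $V$. To cover the boundary, we read $v_i(0)=0$ and $v_i(0)=v_{\max}$ as $u_i(0)=-\infty$ and $u_i(0)=+\infty$, respectively. Such a neuron is called *saturated*. It keeps its initial value, in agreement with (6). The other net inputs satisfy differential equations with smooth, bounded right-hand sides. They are therefore finite for all $t\ge0$, and their activation states remain in $(0,v_{\max})$.

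## IV. Asymptotic Properties

This section establishes the existence of the steady state, its feasibility, and its objective value, in that order. The first theorem is the property called asymptotic stability in the large in [3]. It does not require $\hat V$ to be nonempty.

*Theorem 1:* For every $v(0)\in V$, there exists $\bar v\in V$ such that $\lim_{t\to\infty}v(t)=\bar v$.

*Proof:* For $z,v\in V$, let

$$D(z,v)=\sum_{i=1}^n\int_{z_i}^{v_i}\frac{x-z_i}{\gamma(x)}\,dx\ \in[0,\infty], \tag{7}$$

where a term with $v_i=z_i$ is zero. The $i$th integrand is bounded near $x=z_i$. This holds even when $z_i$ is $0$ or $v_{\max}$, because the numerator then cancels the simple zero of $\gamma$. From this and the bound $\gamma\le\xi v_{\max}/4$,

$$\lim_{v\to z}D(z,v)=0,\qquad D(z,v)\ge\kappa\|v-z\|^2, \tag{8}$$

where $\kappa=2/(\xi v_{\max})$. If $z_i=v_i(0)$ for every saturated neuron, then $D(z,v(t))$ is finite, and (6) gives

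$$\frac{d}{dt}D(z,v(t))=[v(t)-z]^Tw(t). \tag{9}$$

Fix $\tau\ge0$, and *let $z$ minimize $\|Az-b\|$ over the closure of $\{v(t):t\ge\tau\}$*. This set is compact, and all its points agree with $v(0)$ at the saturated neurons. For $t\ge\tau$, the Cauchy–Schwarz inequality and the choice of $z$ give

$$[v(t)-z]^TA^T[Av(t)-b]=\|Av(t)-b\|^2-(Az-b)^T[Av(t)-b]\ge0. \tag{10}$$

Hence, by (4) and (9),

$$\frac{d}{dt}D(z,v(t))\le K\exp(-\eta t),\qquad t\ge\tau, \tag{11}$$

where $K=\beta v_{\max}\sum_i|c_i|$. Since $z$ belongs to the closure, (8) provides a time $s\ge\tau$ with $D(z,v(s))\le\exp(-\eta\tau)$. Integrating (11) from $s$, we obtain

$$\kappa\|v(t)-z\|^2\le D(z,v(t))\le(1+K/\eta)\exp(-\eta\tau),\qquad t\ge s.$$

Since $\tau$ is arbitrary, the trajectory eventually remains in a ball of arbitrarily small radius. By the Cauchy criterion, it converges in $V$. ■

The proof asks two things of $z$: its constraint violation must not exceed that of the later states, and the trajectory must come close to it. A cluster point has the second property. However, the decaying threshold can raise the violation, so the first property must be recovered, up to an integrable error, from a separate energy estimate. A feasible point has the first property, but one must then prove that the trajectory comes close to some feasible point. The minimizer over the closure of a tail has both properties by definition. Its dependence on $\tau$ is harmless, because $\kappa$ and $K$ do not depend on $z$.

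Once the limit exists, its feasibility can be read from the state equations. Limiting arguments of this kind also appear in [4] and [10].

*Theorem 2:* If $\hat V$ is nonempty and $u(0)$ is finite, then $\bar v\in\hat V$.

*Proof:* Let $\lambda=\alpha A^T(A\bar v-b)$. By (4) and Theorem 1, $\dot u(t)\to-\lambda$. If $\lambda_i>0$, then $u_i(t)\to-\infty$ and $\bar v_i=0$. If $\lambda_i<0$, then $u_i(t)\to+\infty$ and $\bar v_i=v_{\max}$. Thus $\lambda^T(\bar v-z)\le0$ for all $z\in V$. For $z\in\hat V$, this reads $\alpha\|A\bar v-b\|^2\le0$. ■

Optimality is discussed in [3] through a design rule for $\eta$, without a formal theorem. The next result makes the role of $\eta$ precise. The function $D$ is a scaled relative entropy, and similar descriptions of the limit are given for unforced flows in [4] and [11].

*Theorem 3:* If $\hat V$ is nonempty and $u(0)$ is finite, then $\bar v$ is the unique minimizer over $\hat V$ of

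$$J(z)=c^Tz+\frac{\eta}{\beta}D(z,v(0)).$$

In particular,

$$0\le c^T\bar v-c^Tv^*\le\frac{\eta}{\beta}D(v^*,v(0)). \tag{12}$$

*Proof:* Let $z\in\hat V$. Since $A(\bar v-z)=0$ by Theorem 2, (4) and (9) give

$$\frac{d}{dt}\left[D(z,v(t))-D(\bar v,v(t))\right]=(\bar v-z)^Tw(t)=\beta\exp(-\eta t)\,c^T(z-\bar v).$$

Integrating over $[0,\infty)$ and using both parts of (8), we find

$$\frac{\beta}{\eta}[J(z)-J(\bar v)]=\lim_{t\to\infty}D(z,v(t))\ge\kappa\|\bar v-z\|^2.$$

This proves the first assertion. The second follows from $c^Tv^*\le c^T\bar v\le J(\bar v)\le J(v^*)$. ■

For a fixed finite $u(0)$, the optimality gap therefore vanishes as $\eta/\beta\to0$, and the steady state does not depend on $\alpha$.

## V. Illustrative Example

Let $v_{\max}=1$, and consider the program

$$\min\ v_1,\qquad \text{s.t.}\quad v_1+v_2=1,\quad 0\le v_1,v_2\le1,$$

whose only optimal solution is $v^*=[0,1]^T$. Suppose that $u(0)$ is finite. Subtracting the two equations in (4) gives $\dot u_1-\dot u_2=-\beta\exp(-\eta t)$, so

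$$u_1(t)-u_2(t)\to\delta,\qquad \delta=u_1(0)-u_2(0)-\beta/\eta.$$

If either net input diverged, both activation states would tend to the same endpoint, contrary to Theorem 2. Hence both net inputs have finite limits. These limits sum to zero because $\bar v_1+\bar v_2=1$, and so

$$\bar v_1=\frac{1}{1+\exp(-\xi\delta/2)}>0.$$

The steady state thus depends on the initial state, and it is not exactly optimal for any choice of parameters. The error can nevertheless be very small. For $u(0)=0$ and the values $\xi=10$ and $\beta/\eta=10$ used in the numerical simulation of [3], it is less than $\exp(-50)$.

The saturated state $v(0)=[0,0]^T$ is stationary and infeasible. Theorem 2 therefore cannot be extended to the whole boundary of $V$, although Theorem 1 holds there.

## VI. Conclusions

In this paper, Wang's network has been proven to converge from every initial state in the closed hypercube. By measuring distance from the least infeasible point in the closure of a tail of the trajectory, the proof has been reduced to one differential inequality and the Cauchy criterion. For a feasible program and finite initial net inputs, the steady state has been shown to be feasible, with an optimality gap bounded by (12). An example has shown that this gap can be positive.

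## References

[1] D. W. Tank and J. J. Hopfield, "Simple 'neural' optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit," *IEEE Trans. Circuits Syst.*, vol. CAS-33, no. 5, pp. 533–541, 1986.

[2] M. P. Kennedy and L. O. Chua, "Neural networks for nonlinear programming," *IEEE Trans. Circuits Syst.*, vol. 35, no. 5, pp. 554–562, 1988.

[3] J. Wang, "Analysis and design of a recurrent neural network for linear programming," *IEEE Trans. Circuits Syst. I*, vol. 40, no. 9, pp. 613–618, 1993.

[4] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 477–501, 2004.

[5] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Comput. Math. Math. Phys.*, vol. 7, no. 3, pp. 200–217, 1967.

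[6] K. C. Kiwiel and K. Murty, "Convergence of the steepest descent method for minimizing quasiconvex functions," *J. Optim. Theory Appl.*, vol. 89, no. 1, pp. 221–226, 1996.

[7] X. Goudou and J. Munier, "The gradient and heavy ball with friction dynamical systems: The quasiconvex case," *Math. Program.*, vol. 116, pp. 173–191, 2009.

[8] H. Attouch and M. Teboulle, "Regularized Lotka–Volterra dynamical system as continuous proximal-like method in optimization," *J. Optim. Theory Appl.*, vol. 121, no. 3, pp. 541–570, 2004.

[9] R. D'Orazio, N. Loizou, I. Laradji, and I. Mitliagkas, "Stochastic mirror descent: Convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize," arXiv:2110.15412, 2021.

[10] H. Chen, J. Fan, and A. M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536, 2026.

[11] H. Wang, P. Ghosal, and R. Mazumder, "Linear programming using diagonal linear networks," arXiv:2310.02535, 2023.
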